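# Gradient Flow Can Unlearn Robust Classifiers for Orthonormal GMMs, Even with Infinite Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard training can produce adversarially robust networks when the architecture suits the data. Min & Vidal (2025) proved this for Gaussian mixtures with orthonormal centers and small variance: during a finite time window, gradient flow on the squared loss of a two-layer pReLU network with $p>2$ nearly attains the optimal $\ell_2$ radius $\sqrt2/2$. We show that their guarantee cannot be extended to all times, even with infinite data. We follow population gradient flow for all time from a small, symmetric initialization that satisfies their assumptions and has a fixed number $m\ge2$ of neurons per cluster. In the small-noise limit, the flow learns the robust classifier and keeps it until an explicit critical time. The neurons of each cluster then spread into a regular simplex, and the robust radius drops permanently to a value that behaves like $\sqrt{(p-1)/2}\,m^{1/p-1/2}$ for large $m$. For $p\ge4$, or $p\ge3$ with two clusters, we prove the same drop with polynomially many samples and a random initialization biased toward the centers. This second result holds in sufficiently high dimension, up to any fixed multiple of the critical time.

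## 1. Introduction

Networks trained by gradient methods are often vulnerable to adversarial attacks, even when the classes are far apart. On $K$ nearly orthogonal clusters, for instance, two-layer ReLU networks can be attacked at radius $O(1/\sqrt K)$ (Frei et al., 2023), because their neurons learn averages of the cluster centers (Li et al., 2025).

Min & Vidal (2024) introduced the polynomial ReLU (pReLU) network so that neurons would learn individual centers. Min & Vidal (2025) then proved that gradient flow (GF) on this network reaches nearly optimal robustness, for degree $p>2$ and small intra-cluster variance $\alpha^2$. Their guarantee ends at a time $T^*$ of order $\alpha^{-\min\{p-2,2\}}$, up to logarithms. They leave later times open and suggest that a local convergence argument should cover them.

On a small dataset, one might expect long training to hurt through overfitting. This leaves a sharper question: *With unlimited data and arbitrarily small variance, does GF keep the robust classifier that it has found?* We show that it need not.

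**Orthonormal Gaussian mixture model.** The data come from $K$ equally likely clusters $\mathcal N(\mu_k,\alpha^2I/D)$ in $\mathbb R^D$. The centers $\mu_k$ are orthonormal, cluster $k$ has label $y_k\in\{\pm1\}$, and both labels occur. We write
$$s=\alpha/\sqrt D$$
for the noise level per coordinate.

**The loss rewards curvature.** A pReLU network is homogeneous in its input, so noise along $\mu_k$ necessarily changes its output. The network can reduce this error slightly by curving in directions orthogonal to $\mu_k$. It does so by tilting the neurons of cluster $k$ away from one another. With $m$ such neurons, each tilts until its cosine with $\mu_k$ is of order $m^{-1/2}$. To keep fitting the label, each then needs a squared norm of order $m^{p/2-1}$, and an attacker can exploit one such neuron. Thus $p>2$, the condition that makes the network robust early in training, also makes wide networks fragile later.

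**Theorem** (Theorem 1 & Corollary 1, informal). *Fix $p>2$ and $m\ge2$. Run GF on the population squared loss from the symmetric initialization (6), which has $m$ neurons per cluster and scale $\epsilon$. Let $s,\epsilon\to0$, with $\epsilon$ at least a fixed power of $s$. After an initial phase, the robust radius is $\sqrt2/2-o(1)$ until time $(1-o(1))T_c$, where*
$$T_c=\frac{\log(1/\epsilon)}{2p(p-1)\,s^4}.\tag{1}$$
*At all times after $(1+o(1))T_c$, it lies, up to $o(1)$, between two explicit constants smaller than $\sqrt2/2$. Both are asymptotic to $\sqrt{(p-1)/2}\,m^{1/p-1/2}$ as $m\to\infty$.*

**Finite samples and random initialization.** For $p\ge4$, or for $p\ge3$ and $K=2$, the drop survives small perturbations of the initialization and sampling with polynomially many points (Theorem 2). This gives instances that satisfy every hypothesis of the theorem of Min & Vidal (2025), and on which the robust radius falls below any prescribed positive number (Corollary 2).

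**Notation.** Let $\sigma(z)=\max\{z,0\}$ and $\|f\|_\infty=\sup_{\|x\|=1}|f(x)|$. We write $\mathbb E_k$ for expectation over $x=\mu_k+sg$ with $g\sim\mathcal N(0,I)$. The parameters $p,K,m$ and the shape parameter $\beta$ below are fixed. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on them but not on $D,\alpha,\epsilon,N$ or $t$.

## 2. Split Classifiers for Orthonormal Gaussian Mixture

We first identify the classifier that the loss prefers to the robust one, and compute its robustness.

**Network and loss.** The pReLU network and its population loss are
$$f(x;\theta)=\sum_i v_i\frac{\sigma^p(\langle w_i,x\rangle)}{\|w_i\|^{p-1}},\qquad \mathcal L(\theta)=\frac12\sum_{k=1}^K\mathbb E_k\big(f(x;\theta)-y_k\big)^2.$$
The robust accuracy at radius $r$ is $\mathrm{Acc}_r(f)=\mathbb P\big(\min_{\|d\|\le r}yf(x+d)>0\big)$, for a fresh sample $(x,y)$.

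**Three scales in the loss.** Define
$$a_k=y_k\mathbb E_kf,\qquad b_k=y_k(I-\mu_k\mu_k^\top)\mathbb E_k\nabla f,\qquad \ell_k=y_k\mathbb E_k\operatorname{tr}\nabla^2f,$$
$$V_k=\int_0^1(1-\varrho)\,\mathbb E\big\langle\nabla^2f(\mu_k+sg),\nabla^2f(\mu_k+sg_\varrho)\big\rangle\,d\varrho,$$
where $g_\varrho=\varrho g+\sqrt{1-\varrho^2}\,g'$ and $g'$ is an independent copy of $g$.

**Proposition 1.** *Let $p>2$ and $a^*=1/(1+p^2s^2)$. Every pReLU network satisfies*
$$2\mathcal L=Kp^2s^2a^*+\sum_k\Big[\frac{(a_k-a^*)^2}{a^*}+s^2\|b_k\|^2+s^4\big(V_k-2pa_k\ell_k+s^2\ell_k^2\big)\Big].\tag{2}$$

The first term in the sum fits the label, and the second centers the neurons on $\mu_k$. For small $s$ and $a_k\approx1$, the coefficient of $s^4$ is approximately $\frac12\|H_k\|_F^2-2p\operatorname{tr}H_k$, where $H_k=y_k\nabla^2f(\mu_k)$. This term pushes the eigenvalues of $H_k$ toward $2p$. The target does not shrink with $s$, so reducing the noise only delays the effect.

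**Split classifiers.** Let $m\ge2$ and $D\ge K(m+1)$. Let $e_{kj}$, for $k\in[K]$ and $j\in[m]$, be orthonormal vectors orthogonal to all centers. Put $\bar e_k=\frac1m\sum_je_{kj}$, and let $\nu_{kj}$ be the unit vector along $e_{kj}-\bar e_k$. For each $k$ these vectors form a regular simplex:
$$\sum_j\nu_{kj}=0,\qquad\sum_j\nu_{kj}\nu_{kj}^\top=\frac m{m-1}\Pi_k,\tag{3}$$
where $\Pi_k$ projects onto their span. Define
$$F_\tau(x)=\sum_{k=1}^K\frac{y_k}m\sum_{j=1}^m\sigma^p(\langle\mu_k+\tau\nu_{kj},x\rangle),\qquad \tau_m=\sqrt{\frac{2(m-1)}{p-1}}.\tag{4}$$
Then $F_0$ is the robust classifier $F^{(p)}$ of Min & Vidal. For $F_\tau$, the matrix $H_k$ has eigenvalue $p(p-1)\tau^2/(m-1)$ on the range of $\Pi_k$, which equals $2p$ at $\tau=\tau_m$. Set
$$r_m^-=\Big(2+\sqrt{\tfrac2{p-1}}\,m^{\frac12-\frac1p}\Big)^{-1},\qquad r_m^+=\Big(1+m^{-2/p}(1+\tau_m^2)\Big)^{-1/2}.\tag{5}$$

**Proposition 2.** *Let $p>2$, let $s\to0$, and let $f$ be a pReLU network of width $Km$.*

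1. *If $\|f-F_0\|_\infty\to0$, then $\mathrm{Acc}_r(f)\to1$ for every $r<\sqrt2/2$.*
2. *If $\|f-F_{\tau_m}\|_\infty\to0$, then $\mathrm{Acc}_r(f)\to1$ for every $r<r_m^-$, and $\mathrm{Acc}_r(f)\to0$ for every $r>r_m^+$.*

*Moreover, $r_m^+<\sqrt2/2$ for all $m\ge2$, and $r_m^\pm\sim\sqrt{(p-1)/2}\,m^{1/p-1/2}$ as $m\to\infty$.*

Both propositions are proved in Appendix A. The robustness of $F_0$ and the optimality of $\sqrt2/2$ are due to Min & Vidal (2024; 2025). For comparison, $p=4$ and $m=100$ give $r_m^+\approx0.36$.

## 3. Loss of Robustness under Gradient Flow

### 3.1. Preliminaries: gradient flow and initialization

**Gradient flow.** Population GF is $\dot\theta=-\nabla\mathcal L(\theta)$. Empirical GF replaces $\mathcal L$ by $\mathcal L_N$, in which each $\mathbb E_k$ is an average over $N$ independent samples from cluster $k$. This is the time normalization used in the proofs of Min & Vidal (2025, Appendix E).

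**Initialization.** We index the $Km$ neurons by pairs $(k,j)$, fix $\beta>0$, and take
$$w_{kj}(0)=\epsilon(\mu_k+\beta e_{kj}),\qquad v_{kj}(0)=y_k\|w_{kj}(0)\|.\tag{6}$$
In the *random version* of (6), the $e_{kj}$ are replaced by independent $\mathcal N(0,I/D)$ vectors. This version is modeled on the non-degenerate initialization in the experiments of Min & Vidal (2025, Appendix B.1), and (6) is its high-dimensional limit.

Initialization (6) is small and balanced. Each neuron has a constant positive cosine with its own center and cosine zero with the others. It therefore satisfies their Assumptions 1 and 2 with a non-degeneracy gap of order one. The random version does so with probability tending to one as $D\to\infty$.

### 3.2. Main results: pReLU ($p>2$) learns and then unlearns the robust classifier

#### 3.2.1. Population gradient flow at all times

**Theorem 1.** *Let $p>2$, $m\ge2$ and $D\ge K(m+1)$. Let $s\to0$ and $\epsilon\to0$ with $\log(1/\epsilon)=O(\log(1/s))$. Let $f_t$ be the network along population GF from (6), and define $T_c$ by (1). There is a time $t^*=O(\log(1/\epsilon))$ with the following property. For every $\eta>0$ there is a constant $B$ such that, once $s$ and $\epsilon$ are small enough,*
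$$\|f_t-F_0\|_\infty\le\eta\quad\text{for all }t\in[t^*,\,T_c-Bs^{-4}],$$
$$\|f_t-F_{\tau_m}\|_\infty\le\eta\quad\text{for all }t\in[T_c+Bs^{-4},\,\infty).$$

Since $s^{-4}=o(T_c)$, Proposition 2 gives the following.

**Corollary 1.** *In the setting of Theorem 1, fix $\delta\in(0,1)$.*

1. *Uniformly over $t\in[t^*,(1-\delta)T_c]$, we have $\mathrm{Acc}_r(f_t)\to1$ for every $r<\sqrt2/2$.*
2. *Uniformly over $t\ge(1+\delta)T_c$, we have $\mathrm{Acc}_r(f_t)\to1$ for every $r<r_m^-$, and $\mathrm{Acc}_r(f_t)\to0$ for every $r>r_m^+$.*

Clean accuracy tends to one in both regimes. Once $m$ exceeds a constant multiple of $K^{p/(p-2)}$, however, the final radius is below the $1/\sqrt K$ scale that pReLU was designed to overcome.

#### 3.2.2. Finite samples and random initialization

**Theorem 2.** *Suppose that $p\ge4$, or that $p\ge3$ and $K=2$. For every $L\ge1$ there is a constant $C_L\ge1$ such that the following holds for all small $\epsilon$. Let $\alpha\le1$, $s\le\epsilon^{C_L}$ and $N\ge Ds^{-12}$, and let $\theta(t)$ be the flow in Theorem 1. With probability $1-O(s)$ over the sample, every empirical GF $\theta'(t)$ with $|v'_{kj}(0)|=\|w'_{kj}(0)\|$ for all $k,j$ and $\|\theta'(0)-\theta(0)\|\le\epsilon^{C_L}$ satisfies*
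$$\sup_{t\le LT_c}\|\theta'(t)-\theta(t)\|\le\epsilon.$$

**Corollary 2.** *Let $p,K$ be as in Theorem 2, and fix $m\ge2$ and $L\ge2$. Let $\epsilon\to0$, with $\alpha\le1$, $D\ge\epsilon^{-2C_L}$ and $N\ge Ds^{-12}$. For empirical GF from the random version of (6), the conclusions of Corollary 1 hold in probability for times $t\le LT_c$.*

Min & Vidal (2025, Theorem 1) require, up to logarithms, that $\epsilon\asymp\alpha^{8K}$, $D\ge\alpha^{-2}$ and $\alpha^{-2}\le N\le\exp(\alpha^{-2})$. Take $\alpha\to0$, $\epsilon=\alpha^{8K}$, $D=\lceil\epsilon^{-2C_L}\rceil$ and $N=\lceil Ds^{-12}\rceil$. Then $N$ is polynomial in $1/\alpha$, so their theorem and Corollary 2 both apply. For these $p$ and $K$, their hypotheses therefore cannot guarantee any width-independent robust radius past $(1+o(1))T_c$.

**Comparison with prior work: non-robustness of trained networks.** The vulnerability found by Frei et al. (2023) and Li et al. (2025) comes from averaging many clusters. Ours appears already for $K=2$, where a linear classifier is optimally robust. Melamed et al. (2023) attack weight components orthogonal to the data that remain from initialization. In our example such components are negligible after fitting, and training later creates them. Long training or interpolation is also known to harm robustness through overfitting (Rice et al., 2020; Donhauser et al., 2021; Hao & Zhang, 2024; Hou, 2026), whereas Theorem 1 involves no sample. Smorodinsky et al. (2026) show that gradient descent can approach an optimal robust margin very slowly. Here the optimal margin is reached quickly and then lost.

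**Comparison with prior work: techniques.** Expanding a loss in the input noise goes back to Bishop (1995). The instability of duplicated neurons was studied by Fukumizu & Amari (2000), Wu et al. (2019), Safran et al. (2021) and Ding et al. (2026). Slow motion along a manifold of minimizers is the subject of Katzenberger (1991) and Li et al. (2022), and Arjevani & Field (2021) use permutation symmetry to study two-layer networks. We draw on these ideas. Our contribution is to identify the instability of the robust classifier, follow it to its endpoint, and compute its cost in robustness.

**Limitations.** The all-time statement is proved only for population GF from (6). The finite-sample statement has a finite horizon, restricts $p$, and uses exponents that we have not optimized. The width is fixed before the noise tends to zero. We do not treat classification losses or initializations independent of the centers. Finally, $T_c$ is much later than $T^*$, so our results are consistent with those of Min & Vidal (2025).

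#### 3.2.3. Proof sketch

Symmetry forces the neurons of cluster $k$ to point along $\mu_k+\zeta_k+\tau_k\nu_{kj}$, with a common offset $\zeta_k$ and spread $\tau_k$. The three terms of (2) then act in turn.

**Fitting and centering phases.** In time $O(\log(1/\epsilon))$ the network fits the labels, and $\tau_k$ shrinks to order $\epsilon^p$. On the time scale $s^{-2}$ the offset $\zeta_k$ decays, while $\tau_k$ barely moves.

**Splitting phase.** We track $\xi=\|w\|^{p-1}w$, because the fast fitting motion leaves its component along $\nu_{kj}$ almost unchanged. To leading order this gives
$$\frac d{dt}\log\tau_k=2p^2(p-1)s^4\,\Psi(\tau_k),\qquad\Psi(\tau)=\frac{(1+\tau^2)^{2-p/2}}{1+p^2\tau^2/2}\Big(1-\frac{\tau^2}{\tau_m^2}\Big).\tag{7}$$
Growth from $\epsilon^p$ to order one takes time $T_c$. The point $\tau_m$ is attracting and our error bounds are uniform in time, so the conclusion holds at all later times (Appendix B).

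**Stability.** A direct Grönwall bound up to $T_c$ would require exponentially many samples. However, the first two terms in the sum (2) penalize constraints that are nearly satisfied, so they barely separate nearby trajectories. Errors grow only by a factor $\epsilon^{-C}e^{Cs^4t}$, which is polynomial in $1/\epsilon$ at time $LT_c$ (Appendix C).

## 4. Conclusion

In our examples, the optimally robust classifier is a long-lived intermediate state of GF. The population squared loss eventually uses the spare neurons to obtain a small further decrease, and the resulting robust radius vanishes as the width grows. A width-independent guarantee in this setting therefore needs early stopping, a different objective, or stronger assumptions on the initialization. Whether classification losses cause similar splitting remains open.

## A. Split Classifiers: Proofs for Section 2

### A.1. Proof of Proposition 1

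Since $p>2$, the function $\psi(g)=f(\mu_k+sg)$ is $C^2$ with derivatives of polynomial growth. Gaussian integration by parts gives the standard identity
$$\frac d{d\varrho}\mathbb E[\psi(g)\psi(g_\varrho)]=\mathbb E\langle\nabla\psi(g),\nabla\psi(g_\varrho)\rangle.$$
Applying it twice and using Taylor's formula in $\varrho$, we get
$$\mathbb E_k(f-y_k)^2=(a_k-1)^2+s^2\|\mathbb E_k\nabla f\|^2+s^4V_k.$$
Euler's identity $\langle x,\nabla f\rangle=pf$ and another integration by parts give $y_k\langle\mu_k,\mathbb E_k\nabla f\rangle=pa_k-s^2\ell_k$. Hence
$$\|\mathbb E_k\nabla f\|^2=\|b_k\|^2+(pa_k-s^2\ell_k)^2.$$
Finally, $(a_k-1)^2+p^2s^2a_k^2=(a_k-a^*)^2/a^*+p^2s^2a^*$. Summing over $k$ proves (2). ∎

### A.2. Proof of Proposition 2

The network sees $sg$ only through its projection onto the span of the $Km$ weights, and this projection tends to zero in probability. Both $f$ and $F_\tau$ are $p$-homogeneous, and $F_\tau$ is Lipschitz on bounded sets. So if $\|f-F_\tau\|_\infty\to0$, then
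$$\sup_{\|d\|\le1}|f(\mu_k+sg+d)-F_\tau(\mu_k+d)|\to0\quad\text{in probability}.$$
It therefore suffices to determine the sign of $y_kF_\tau(\mu_k+d)$ with a margin independent of $D$. Let $\|d\|\le r<1$ and $d_l=\langle\mu_l,d\rangle$.

**Robustness of $F_0$.** We have $y_kF_0(\mu_k+d)\ge(1-|d_k|)^p-(\sum_{l\ne k}d_l^2)^{p/2}$. Also $|d_k|+(\sum_{l\ne k}d_l^2)^{1/2}\le\sqrt2\,r$. The margin is thus at least $(1-\sqrt2r)^p$ when $r<\sqrt2/2$.

**Robustness of $F_{\tau_m}$.** By Jensen's inequality and (3), the neurons of cluster $k$ contribute at least $(1-r)^p$. The other neurons are orthogonal to $\mu_k$. By Minkowski's inequality, $\|\cdot\|_p\le\|\cdot\|_2$ and (3),
$$\Big(\frac1m\sum_{l,j}|\langle\mu_l+\tau_m\nu_{lj},d\rangle|^p\Big)^{1/p}\le r+\tau_mm^{-1/p}\sqrt{\tfrac m{m-1}}\;r.$$
The right side is less than $1-r$ exactly when $r<r_m^-$.

**An attack on $F_{\tau_m}$.** Choose $l$ with $y_l=-y_k$, and let $u$ be the unit vector along $\mu_l+\tau_m\nu_{l1}$. Put $\kappa=m^{-1/p}\sqrt{1+\tau_m^2}$ and $a=r/\sqrt{1+\kappa^2}$. The vector $d=a(-\mu_k+\kappa u)$ has norm $r$, and
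$$y_kF_{\tau_m}(\mu_k+d)\le(1-a)^p-(\kappa^2a)^p.$$
This is negative when $r>(1+\kappa^2)^{-1/2}=r_m^+$.

Bernoulli's inequality gives $(1+\tau_m^2)^{p/2}\ge1+\frac p{p-1}(m-1)>m$. Hence $\kappa>1$ and $r_m^+<\sqrt2/2$. The asymptotics follow from (5). ∎

## B. Loss of Robustness, Part One: Population Gradient Flow

Let $\iota=\min\{p-2,1\}$ and $\Lambda=\log(1/s)$. Time derivatives of norms and maxima are understood as upper right derivatives.

### B.1. Reduced neuron dynamics

The network is 1-homogeneous in each $v_{kj}$ and each $w_{kj}$, neuron by neuron. Hence GF conserves $v_{kj}^2-\|w_{kj}\|^2$, and $v_{kj}=y_k\|w_{kj}\|$ as long as $w_{kj}\ne0$. Define
$$G_k(z)=p\,y_k\sum_l\mathbb E_l\big[(y_l-f(x))\,\sigma^{p-1}(\langle z,x\rangle)\,x\big].$$
For $w=w_{kj}$ and $u=w/\|w\|$, the flow is
$$\dot w=\|w\|\Big(G_k(u)-\frac{p-1}p\langle G_k(u),u\rangle u\Big).$$
The loss is non-increasing, so $G_k(u)$ is bounded and $\|w\|$ cannot vanish or blow up in finite time. The solution is therefore unique and global. The product rule shows that $\xi_{kj}=\|w\|^{p-1}w$ obeys
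$$\dot\xi_{kj}=\|\xi_{kj}\|\,G_k(u).\tag{B.1}$$

**Symmetry.** The loss and the initialization are invariant under permuting $e_{k1},\dots,e_{km}$ together with the neurons of cluster $k$. They are also invariant under orthogonal maps that fix all $\mu_l$ and $e_{li}$. By uniqueness, the solution has the same invariances. With $U=\operatorname{span}\{\mu_l,\bar e_l:l\in[K]\}$, we can thus write
$$\xi_{kj}=A_kz_{kj},\qquad z_{kj}=\mu_k+\zeta_k+\tau_k\nu_{kj},\qquad G_k(z_{kj})=\gamma_k\mu_k+\Gamma_k+\omega_k\tau_k\nu_{kj},$$
with $\zeta_k,\Gamma_k\in U\cap\mu_k^\perp$, as long as $A_k,\tau_k>0$. Initially $A_k\asymp\epsilon^p$, $\zeta_k=\beta\bar e_k$ and $\tau_k=\beta\sqrt{1-1/m}$.

Put $\bar z_k=\mu_k+\zeta_k$, $n_k=\|z_{kj}\|=(1+\|\zeta_k\|^2+\tau_k^2)^{1/2}$ and $\kappa_k=n_k^{2-p}$. Then
$$f(x)=\sum_k\frac{y_kM_k}m\sum_j\sigma^p(\langle z_{kj},x\rangle),\qquad M_k=mA_k^{2/p}n_k^{2/p-p},\tag{B.2}$$
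and (B.1) becomes
$$\frac d{dt}\log A_k=\kappa_k\gamma_k,\qquad\frac d{dt}(A_k\zeta_k)=\kappa_kA_k\Gamma_k,\qquad\frac d{dt}\log(A_k\tau_k)=\kappa_k\omega_k.\tag{B.3}$$
In particular,
$$n_k\dot n_k=\kappa_k\big[-\gamma_k(n_k^2-1)+\langle\zeta_k,\Gamma_k\rangle+\omega_k\tau_k^2\big].\tag{B.4}$$

### B.2. Auxiliary lemmas

Let $\chi_k$ be the component of $\zeta_k$ orthogonal to $\bar e_k$. Let $\Omega$ be the set of states with $A_k,\tau_k>0$ and
$$M_k\le2,\qquad n_k\le2\sqrt{1+\beta^2+\tau_m^2},\qquad\|\chi_k\|\le s\qquad\text{for all }k.$$
In $\Omega$ we have $\kappa_k\asymp1$, $A_k\asymp M_k^{p/2}$, and
$$\langle z_{kj},\mu_l\rangle=O(s),\qquad\langle z_{kj},z_{li}\rangle=O(s)\qquad(l\ne k).\tag{B.5}$$
We measure the fitting error by
$$q_k=1-M_k\Big[1+s^2\Big(\tbinom p2n_k^2+p(p-1)\|\bar z_k\|^2+p\Big)\Big],$$
and set $\bar q=\max_k|q_k|$, $\bar\zeta=\max_k\|\zeta_k\|$ and $Q=\bar q+s^2$.

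**Lemma 1.** *Uniformly in $\Omega$,*
$$\gamma_k=pq_k+O(s^\iota Q),\qquad\Gamma_k=-p^2s^2M_k\zeta_k+O(s^{1+\iota}Q),$$
$$\omega_k=p(p-1)s^2\Big[q_k+ps^2M_k\Big(2+\|\zeta_k\|^2-\frac{2\tau_k^2}{\tau_m^2}\Big)+O(s^\iota Q)\Big].$$

*Proof.* Fix $(k,j)$ and write $z=z_{kj}$ and $\nu=\nu_{kj}$. For $a>0$, put
$$S_a=\sigma^a(\langle z,x\rangle),\qquad I_a^l=y_ky_l\,\mathbb E_l[(1-y_lf)S_a].$$
The Gaussian identity $\mathbb E_l[\psi(x)x]=\mu_l\mathbb E_l\psi+s^2\mathbb E_l\nabla\psi$ gives
$$\frac1pG_k(z)=\sum_lI_{p-1}^l\mu_l+(p-1)s^2\Big(\sum_lI_{p-2}^l\Big)z-s^2W,\qquad W=\sum_l\mathbb E_l[S_{p-1}y_k\nabla f].\tag{B.6}$$

**Expansions.** Write $O_*(b)$ for a random variable whose $L^n$ norm is $O(b)$ for each fixed $n$. By Taylor's theorem and (B.5),
$$S_a=1+as\langle z,g\rangle+O_*(s^2)\ \text{ under }\mathbb E_k,\qquad S_a=O_*(s^a)\ \text{ under }\mathbb E_l,\ l\ne k.\tag{B.7}$$
The first expansion uses $|\sigma^a(1+h)-1-ah|\le C(h^2+|h|^{a+2})$, which holds for all real $h$.

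Let $R_l=\mathbb E_l[1-y_lf]$. Applying (B.7) to every neuron shows that, under $\mathbb E_l$,
$$1-y_lf=R_l-psM_l\langle\bar z_l,g\rangle+\Xi_l,\qquad\Xi_l=O_*(s^2),\quad\mathbb E_l\Xi_l=0.\tag{B.8}$$
Expanding one order further gives $R_l=1-M_l(1+\binom p2s^2n_l^2)+O(s^{2+\iota})$. Equivalently,
$$R_l=q_l+ps^2M_l\big((p-1)\|\bar z_l\|^2+1\big)+O(s^{2+\iota}).\tag{B.9}$$
In particular $R_l=O(Q)$.

**The terms $I_a^l$.** Multiply (B.7) by (B.8) and use $\langle\bar z_k,z\rangle=\|\bar z_k\|^2$. This gives
$$I_a^k=R_k-pas^2M_k\|\bar z_k\|^2+O(sQ).$$
For $l\ne k$, conditioning on $\langle z,g\rangle$ and using (B.5) gives
$$\mathbb E_l[\langle\bar z_l,g\rangle S_a]=\frac{\langle\bar z_l,z\rangle}{n_k^2}\mathbb E_l[\langle z,g\rangle S_a]=O(s^{a+1}).$$
Hence $I_a^l=O(s^aQ)$. Combining these estimates with (B.9), we obtain
$$I_{p-1}^k=q_k+ps^2M_k+O(s^\iota Q),\qquad I_{p-1}^l=O(s^{1+\iota}Q)\quad(l\ne k),$$
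$$\sum_lI_{p-2}^l=q_k+ps^2M_k(2+\|\zeta_k\|^2)+O(s^\iota Q).\tag{B.10}$$

**The term $W$.** Differentiating (B.2) in $x$ and using (B.7) gives $W=pM_k\bar z_k+O(s^{1+\iota})$. Projecting (B.6) onto $\mu_k$ and onto $U\cap\mu_k^\perp$ now proves the formulas for $\gamma_k$ and $\Gamma_k$.

For $\omega_k$ we need an error proportional to $\tau_k$. Only neurons of cluster $k$ have a component along $\nu$, so
$$y_k\langle\nabla f,\nu\rangle=pM_k\tau_kY,\qquad Y=\frac1m\sum_i\langle\nu_{ki},\nu\rangle\,\sigma^{p-1}(\langle z_{ki},x\rangle).$$
For $l\ne k$, we have $\mathbb E_l[S_{p-1}Y]=O(s^{2p-2})$. Under $\mathbb E_k$ the $m$ activations have the same law, so $\mathbb E_kY=0$ by (3). By (3) and (B.7),
$$Y=\frac{(p-1)s\tau_k}{m-1}\langle\nu,g\rangle+O_*(s^2).$$
Therefore $\mathbb E_k[S_{p-1}Y]=\mathbb E_k[(S_{p-1}-1)Y]=\frac{(p-1)^2s^2\tau_k^2}{m-1}+O(s^3)$. Since $\frac{p-1}{m-1}=2/\tau_m^2$,
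$$\langle W,\nu\rangle=\tau_k\Big[2p(p-1)s^2M_k\frac{\tau_k^2}{\tau_m^2}+O(s^{2+\iota})\Big].$$
Projecting (B.6) onto $\nu$ and using (B.10) proves the formula for $\omega_k$. ∎

**Lemma 2.** *In $\Omega$ there are coefficients $\vartheta_k\asymp1$ such that*
$$\frac d{dt}\log(1-q_k)=\vartheta_kq_k+O(s^\iota Q+s^2\|\zeta_k\|^2),\tag{B.11}$$
$$\dot\zeta_k=-\kappa_k(\gamma_k+p^2s^2M_k)\zeta_k+O(s^{1+\iota}Q).\tag{B.12}$$
*Equation (B.12) also holds with $\chi_k$ in place of $\zeta_k$.*

*Proof.* By (B.3), $\dot\zeta_k=\kappa_k(\Gamma_k-\gamma_k\zeta_k)$. Lemma 1 then gives (B.12), and a fixed orthogonal projection gives the version for $\chi_k$. By (B.2)–(B.4),
$$\frac d{dt}\log M_k=\kappa_k\Big[\frac2p+\Big(p-\frac2p\Big)(1-n_k^{-2})\Big]\gamma_k+O\big(|\langle\zeta_k,\Gamma_k\rangle|+|\omega_k|\big).$$
The bracket lies in $[2/p,p]$. Since $\dot n_k$ and $\dot\zeta_k$ are $O(Q)$, the derivatives of $\log(1-q_k)$ and $\log M_k$ differ by $O(s^2Q)$. Lemma 1 now gives (B.11). ∎

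### B.3. Proof of Theorem 1

The three upper bounds defining $\Omega$ hold strictly at time zero. We work up to the first time that one of them becomes an equality, and show that this never happens. By Lemma 1 and (B.3), $A_k$ and $\tau_k$ stay positive until then.

**Fitting phase.** In $\Omega$ we have $Q=O(1)$, so the right side of (B.11) is $\vartheta_kq_k+O(s^\iota)$. This has two consequences.

- We always have $q_k\ge-Cs^\iota$. Hence $M_k\le1+Cs^\iota<2$ and $\gamma_k\ge-Cs^\iota$.
- While $q_k\ge\frac12$, the quantity $\log(1-q_k)$ grows at rate at least $c$. Since $1-q_k(0)\asymp\epsilon^2$, all $q_k$ are at most $\frac12$ from some time $t_0=O(\log(1/\epsilon))$ onward.

For $t\ge t_0$, (B.11) therefore gives
$$\frac d{dt}\bar q\le-c\bar q+Cs^2(s^\iota+\bar\zeta^2).\tag{B.13}$$

Set $t_1=t_0+3\Lambda/c$, with $c$ from (B.13). Then $t_1=O(\Lambda)$. On $[0,t_1]$, (B.4) gives $\dot n_k\le Cs^\iota$, and (B.12) gives $\frac d{dt}\|\chi_k\|\le Cs^{1+\iota}$. Thus $n_k\le\sqrt{1+\beta^2}+o(1)$ and $\|\chi_k\|=o(s)$, so the flow stays in $\Omega$ through $t_1$.

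On the same interval, (B.3) and Lemma 1 give $A_k\tau_k\asymp\epsilon^p$ and $\|A_k\zeta_k\|=O(\epsilon^p+s)$. For $t\ge t_0$ we have $A_k\asymp1$. Hence
$$\tau_k\asymp\epsilon^p\quad\text{and}\quad\bar\zeta=o(1)\qquad\text{on }[t_0,t_1].$$
Then (B.13) gives $\bar q(t_1)=o(s^2)$.

**Centering phase.** Consider $t\ge t_1$. As long as $\bar q\le s^2$, we have $M_k=1+O(s^2)$ and $\gamma_k+p^2s^2M_k\ge(p^2-p-o(1))s^2$. So (B.12) gives
$$\frac d{dt}\|\zeta_k\|\le-cs^2\|\zeta_k\|+Cs^{3+\iota},\tag{B.14}$$
and the same bound holds for $\chi_k$. It follows that $\bar\zeta=o(1)$ and $\|\chi_k\|=o(s)$, uniformly in time. Then (B.13) gives $\bar q=o(s^2)$, so the condition $\bar q\le s^2$ cannot fail. From now on, the flow can leave $\Omega$ only through the bound on $n_k$.

By (B.14) and then (B.13), there is a time $t_2=O(s^{-2}\Lambda)$ such that
$$\bar\zeta\le s\quad\text{and}\quad\bar q=O(s^{2+\iota})\qquad\text{for }t\ge t_2.\tag{B.15}$$
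On $[t_1,t_2]$ we have $\omega_k=O(s^4)$. Thus $\tau_k\asymp\epsilon^p$ and $n_k=1+o(1)$ there, and the flow stays in $\Omega$ through $t_2$.

**Splitting phase.** For $t\ge t_2$, Lemma 1 and (B.15) give
$$\frac d{dt}\log(A_k\tau_k)=2p^2(p-1)s^4\Big[(1+\tau_k^2)^{1-p/2}\Big(1-\frac{\tau_k^2}{\tau_m^2}\Big)+O(s^\iota)\Big].$$
By (B.2), $A_k\tau_k=(1+O(s^2))Z(\tau_k)$, where
$$Z(\tau)=m^{-p/2}\tau(1+\tau^2)^{(p^2-2)/4},\qquad\frac{d\log Z}{d\log\tau}=\frac{1+p^2\tau^2/2}{1+\tau^2}\ge1.$$
Define $\hat\tau_k=Z^{-1}(A_k\tau_k)$. Then $\hat\tau_k=(1+O(s^2))\tau_k$, and with $\Psi$ from (7),
$$\frac d{dt}\log\hat\tau_k=2p^2(p-1)s^4\big[\Psi(\hat\tau_k)+O(s^\iota)\big].\tag{B.16}$$

Fix $\eta'\in(0,\tau_m/2)$. For small $s$, the right side of (B.16) is negative at $\hat\tau_k=\tau_m+\eta'$, so $\hat\tau_k$ never exceeds this value. Hence $n_k^2\le1+\frac94\tau_m^2+o(1)$, and the flow remains in $\Omega$ forever.

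On $(0,\tau_m-\eta']$, the function $\Psi$ is bounded below by a positive constant. So $\hat\tau_k$ increases through this interval and never returns to it. It reaches each level $h\in\{\eta',\tau_m-\eta'\}$ at time
$$t_2+\frac{1+O_{\eta'}(s^\iota)}{2p^2(p-1)s^4}\int_{\hat\tau_k(t_2)}^h\frac{d\tau}{\tau\Psi(\tau)}.$$
Since $\Psi(\tau)=1+O(\tau^2)$ and $\hat\tau_k(t_2)\asymp\epsilon^p$, the integral equals $p\log(1/\epsilon)+O_{\eta'}(1)$. Also $s^\iota\log(1/\epsilon)\to0$ and $s^4t_2\to0$. Both hitting times are therefore $T_c+O_{\eta'}(s^{-4})$.

**Conclusion.** Set $t^*=t_0+\log(1/\epsilon)$. By (B.13) and the bounds above,
$$M_k=1+o(1),\qquad\bar\zeta=o(1),\qquad\tau_k\le2\tau_m\qquad\text{uniformly for }t\ge t^*.\tag{B.17}$$
For $\tau\in\{0,\tau_m\}$, (B.2) gives
$$\|f_t-F_\tau\|_\infty\le C\max_k\big(|M_k-1|+\|\zeta_k\|+|\tau_k-\tau|\big).$$
Choosing $\eta'$ small in terms of $\eta$ proves both claims. ∎

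## C. Loss of Robustness, Part Two: Finite Samples

Assume the hypotheses of Theorem 2, so that $p\ge3$. We index neurons by a single letter $i$ and write $u_i=w_i/\|w_i\|$.

### C.1. Auxiliary lemmas

Let $\mathcal B$ be the set of parameters with $v_{kj}=y_k\|w_{kj}\|\ne0$ and $\|\theta\|\le R$. Here $R$ is a constant such that $R-1$ bounds the trajectory in Theorem 1.

**Lemma 3.** *The gradient $\nabla\mathcal L$ is $O(1)$-Lipschitz on $\mathcal B$. With probability $1-O(s)$, we have $\sup_{\mathcal B}\|\nabla\mathcal L_N-\nabla\mathcal L\|\le s^5$.*

*Proof.* Put $\rho_i=\|w_i\|$. On $\mathcal B$ we have $f=\sum_i\pm\rho_i^2\sigma^p(\langle u_i,x\rangle)$. The $i$-th block of the gradient for one sample is
$$(f(x)-y)\,\rho_i\Big(\pm\big[p\sigma^{p-1}(\langle u_i,x\rangle)x-(p-1)\sigma^p(\langle u_i,x\rangle)u_i\big],\ \sigma^p(\langle u_i,x\rangle)\Big).$$
This is bounded by $H(x)=C(1+\|x\|)^{2p}$ and is $H(x)$-Lipschitz in $(\rho,u)$. Since $\alpha\le1$, we have $\mathbb E_kH^2=O(1)$. Every factor that depends on $u_i$ is multiplied by $\rho_i$, and $\rho_i\|u_i-u_i'\|\le2\|w_i-w_i'\|$. This proves the first claim.

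For the second claim we use a standard bound (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Suppose that a class of functions is indexed by a subset of $\mathbb R^n$ of diameter $O(1)$, and that $H$ is both an envelope and a Lipschitz constant in the index. Then the expected supremum of the difference between empirical and true means is $O(\|H\|_{L^2}\sqrt{n/N})$.

Apply this, for each cluster, to the inner products of the gradient with unit vectors. Here $n=O(D)$, so the expected supremum is $O(s^6)$. Markov's inequality finishes the proof. ∎

By Proposition 1, $\mathcal L=\text{const}+P+s^4\mathcal E$, where
$$P=\frac12\sum_k\Big[\frac{(a_k-a^*)^2}{a^*}+s^2\|b_k\|^2\Big],\qquad\mathcal E=\frac12\sum_k\big(V_k-2pa_k\ell_k+s^2\ell_k^2\big).$$
Let $\Phi=(a_k,b_k)_k\in\prod_k(\mathbb R\times\mu_k^\perp)$, and let $J$ be its Jacobian in $\theta$. Then
$$\nabla P=J^\top\lambda,\qquad\lambda=\big((a_k-a^*)/a^*,\ s^2b_k\big)_k.$$
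Let $\mathcal V$ be the set of parameters of the form in Appendix B.1 with $M_k=1$, $\zeta_k=0$ and $\tau_k\in[0,2\tau_m]$. Let $\mathcal U$ be its Euclidean neighborhood of a sufficiently small constant radius $\eta_1$. On $\mathcal U$, the quantities $\|w_{kj}\|$, $y_kv_{kj}$, $\langle u_{kj},\mu_k\rangle$ and $a_k$ are all $\asymp1$.

**Lemma 4.** *The following hold for small $s$.*

1. *On $\mathcal U$, the matrix $J$ is bounded and Lipschitz, $JJ^\top\succeq cI$, and $\|\nabla\mathcal E\|\le C$.*
2. *Let $\theta=\theta(t)$ with $t\ge t^*$, and let $\delta=\|\theta'-\theta\|\le\eta_1/2$. Then the segment from $\theta$ to $\theta'$ lies in $\mathcal U$, and*
$$\langle\nabla\mathcal E(\theta')-\nabla\mathcal E(\theta),\theta'-\theta\rangle\ge-C\delta(\delta+s).$$

*Proof.* Put $\pi_i=v_i\|w_i\|$, $c_{ki}=\langle u_i,\mu_k\rangle$ and $\varphi_a(z)=\mathbb E\sigma^a(z+sg_1)$, where $g_1\sim\mathcal N(0,1)$. Then
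$$a_k=y_k\sum_i\pi_i\varphi_p(c_{ki}),\qquad b_k=py_k\sum_i\pi_i\varphi_{p-1}(c_{ki})(u_i-c_{ki}\mu_k),$$
$$\ell_k=p(p-1)y_k\sum_i\pi_i\varphi_{p-2}(c_{ki}),\qquad V_k=p^2(p-1)^2\sum_{i,i'}\pi_i\pi_{i'}\langle u_i,u_{i'}\rangle^2E^k_{ii'},$$
where
$$E^k_{ii'}=\int_0^1(1-\varrho)\,\mathbb E\big[\sigma^{p-2}(\langle u_i,\mu_k+sg\rangle)\,\sigma^{p-2}(\langle u_{i'},\mu_k+sg_\varrho\rangle)\big]\,d\varrho.$$

**First claim.** Since $p\ge3$, the functions $\varphi_p'$, $\varphi_{p-1}'$ and $\varphi_{p-2}$ are Lipschitz on $[-1,1]$, uniformly in $s$. Directional derivatives of $E^k_{ii'}$ are bounded by one-dimensional Gaussian moments. This gives the upper bounds, independently of $D$.

For the lower bound, first take $s=0$ and a point of $\mathcal V$. Vary the parameters through
$$w_{kj}=\sqrt{M_k/m}\,\|z_{kj}\|^{p/2-1}z_{kj},\qquad v_{kj}=y_k\|w_{kj}\|,\qquad z_{kj}=\mu_k+\zeta_k+\tau_k\nu_{kj},$$
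where now $\zeta_k$ is any small vector in $\mu_k^\perp$. This parametrization has bounded derivative. It gives $a_k=M_k+O(\bar\zeta^{\,p})$ and $b_k=pM_k\zeta_k+O(\bar\zeta^{\,p-1})$. So $J$ has a right inverse of bounded norm. Passing to $s>0$ and to $\mathcal U$ changes $J$ by $O(s+\eta_1)$, which proves $JJ^\top\succeq cI$.

**Second claim.** The segment lies in $\mathcal U$ by (B.17). Fix $k$. Call a neuron *local* if it belongs to cluster $k$, and *foreign* otherwise. By (B.5), if $i$ is foreign and $i'$ is local, then $c_{ki}$ and $\langle u_i,u_{i'}\rangle$ are $O(s+\delta)$ at both $\theta$ and $\theta'$.

A term of $\mathcal E$ satisfies the desired inequality if, at these two points, its gradient is within $O(s+\delta)$ of an $O(1)$-Lipschitz map. We check this term by term.

- The term $s^2\ell_k^2$ has gradient $O(s^2)$.
- For local $i,i'$, the numbers $c_{ki},c_{ki'}$ are bounded below. So $\varphi_{p-2}(c_{ki})$ and $E^k_{ii'}$ are within $O(s)$, in $C^1$ norm, of the smooth functions $c_{ki}^{p-2}$ and $\frac12(c_{ki}c_{ki'})^{p-2}$. This handles the local terms of $a_k\ell_k$ and $V_k$.
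- A term of $V_k$ with one local and one foreign neuron has gradient $O(s+\delta)$, because of the factor $\langle u_i,u_{i'}\rangle^2$.
- A term of $V_k$ with two foreign neurons also has gradient $O(s+\delta)$. After differentiation, one factor $\sigma^{p-2}$ remains, and it is $O_*(s+\delta)$.

It remains to treat the foreign terms of $-pa_k\ell_k$. Each has the form $\Theta\,\varphi(c_{ki})$, with $\varphi=\varphi_{p-2}$ and $\Theta=-p^2(p-1)a_ky_k\pi_i$.

If $p\ge4$, both $\varphi(c_{ki})$ and $\varphi'(c_{ki})$ are $O(s+\delta)$, and so is the gradient.

If $K=2$, a foreign neuron has the opposite sign, so $\Theta>0$. Moreover $\varphi$ is convex and Lipschitz, while $\Theta$ and $c_{ki}$ have Lipschitz gradients. Writing $z=c_{ki}(\theta)$ and $z'=c_{ki}(\theta')$, the contribution of this term is
$$\Theta(\theta)\big(\varphi'(z')-\varphi'(z)\big)(z'-z)+O(\delta^2)\ge-C\delta^2.\qquad∎$$

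**Lemma 5.** *Suppose that a curve stays in $\mathcal U$ on $[t^*,t]$ and satisfies $\dot\theta=-J^\top\lambda+O(s^4)$. Then $\int_{t^*}^t\|\lambda\|\le C(1+s^4t)$.*

*Proof.* Put $X=\|(a_k-a^*)_k\|$ and $Y=\|(b_k)_k\|$. Both are bounded on $\mathcal U$. Since $JJ^\top\succeq cI$,
$$\dot X\le-cX+C(s^2Y+s^4).$$
Thus $\int X\le C+C\int(s^2Y+s^4)$, and it suffices to bound $\int s^2Y$.

The same inequality gives $X=O(s^2)$, and hence $P=O(s^2)$, at a time $t'=t^*+O(\Lambda)$. The integral of $s^2Y$ up to $t'$ is $o(1)$. Since $\|\lambda\|^2\ge2s^2P$,
$$\dot P\le-\tfrac12\|J^\top\lambda\|^2+Cs^8\le-cs^2P+Cs^8.$$
At time $t'+u$ we therefore have $Y\le\sqrt{2P}/s\le Ce^{-cs^2u/2}+Cs^2$. Integrating proves the lemma. ∎

### C.2. Proof of Theorem 2

Condition on the event of Lemma 3. We take $C_L\ge2$, so the output weights of $\theta'(0)$ have the same signs as those of $\theta(0)$. As in Appendix B.1, empirical GF preserves balancedness and these signs. Let $\delta(t)=\|\theta'(t)-\theta(t)\|$, and work up to the first time that $\delta=\eta_1/2$.

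On $[0,t^*]$, Lemma 3 gives $\dot\delta\le C\delta+s^5$. Since $t^*=O(\log(1/\epsilon))$, we get $\delta\le\epsilon^{-C}(\delta(0)+s)$ on this interval.

After $t^*$, both flows lie in $\mathcal U$ and satisfy the hypothesis of Lemma 5. Let primes denote values at $\theta'$. Since $J$ is Lipschitz, both $J(\theta'-\theta)$ and $J'(\theta'-\theta)$ equal $\Phi'-\Phi+O(\delta^2)$. Hence
$$\langle\nabla P(\theta')-\nabla P(\theta),\theta'-\theta\rangle\ge\langle\lambda'-\lambda,\Phi'-\Phi\rangle-C(\|\lambda\|+\|\lambda'\|)\delta^2.$$
The first term on the right is nonnegative by the definition of $\lambda$. Together with Lemmas 3 and 4, this gives
$$\frac d{dt}(\delta+s)\le C\big(\|\lambda\|+\|\lambda'\|+s^4\big)(\delta+s).$$
Lemma 5 and Grönwall's inequality now yield
$$\delta(t)\le Ce^{Cs^4t}\,\epsilon^{-C}(\delta(0)+s).$$
For $t\le LT_c$, the right side is at most $\epsilon^{C_L-C'L}$, where $C'$ does not depend on $L$ or $C_L$. Choosing $C_L=C'L+2$ gives $\delta(t)\le\epsilon$. In particular, $\delta$ does not reach $\eta_1/2$ before time $LT_c$. ∎

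### C.3. Proof of Corollary 2

Let $g_{kj}$ be the Gaussian vectors in the random version of (6). The Gram matrix of the centers and the $g_{kj}$ is $I+O_{\mathbb P}(D^{-1/2})$. Gram–Schmidt, applied to the centers first, therefore produces admissible vectors $e_{kj}$ with $\|e_{kj}-g_{kj}\|=O_{\mathbb P}(D^{-1/2})$.

For this frame, the two initializations differ by $O_{\mathbb P}(\epsilon D^{-1/2})=o_{\mathbb P}(\epsilon^{C_L})$. Also $s\le D^{-1/2}\le\epsilon^{C_L}$. None of our constants depends on the frame, so Theorem 2 applies. With probability tending to one, the two networks are within $O(\epsilon)$ in $\|\cdot\|_\infty$ for all $t\le LT_c$. Theorem 1 and Proposition 2 give the conclusion. ∎
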